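# A Short Proof of the Saddle-Point Reformulation of Sparse Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Cory-Wright showed that ridge-regularized sparse portfolio selection is equivalent to a convex binary saddle-point problem. The proofs known to us take their decisive step from the duality theory of constrained optimization. We give a short proof from first principles which starts on the maximization side. The inner problem maximizes a quadratic subject only to sign constraints. If it is bounded then it has a maximizer, and the partial derivatives at that point exhibit an optimal portfolio. One argument thus yields equality of values, attainment in both problems, the formula for the portfolio, and the case of an infeasible support. It uses no constraint qualification, multiplier theorem, separation theorem or theorem of the alternative. The method also proves the companion theorem on the second-order cone relaxation.

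**Keywords:** Sparse portfolio selection, saddle-point reformulation, quadratic optimization.

## 1. Introduction

In the mean-variance model of Markowitz (1952), an investor divides one unit of capital among $n$ securities with expected returns $\mu$ and covariance matrix $\Sigma$. Bienstock (1996) studied this model with linear side constraints and at most $k$ positions. Bertsimas and Cory-Wright (2022) added a ridge penalty with parameter $\gamma>0$, which for a risk aversion $\sigma\ge0$ gives

$$
\min_{x\in\mathbb R^n_+}\ \frac\sigma2x^\top\Sigma x+\frac1{2\gamma}\|x\|^2-\mu^\top x
\quad\text{s.t.}\quad l\le Ax\le u,\ \ e^\top x=1,\ \ \|x\|_0\le k. \tag{1}
$$

Their main theorem expresses the cost of a set of securities as a maximum of affine functions of its indicator vector. It supplies the cuts of an outer-approximation method which solves instances with thousands of securities.

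### 1.1. Problem Formulation and Main Contributions

Write $\sigma\Sigma=X^\top X$ and $\mu=X^\top y-d$. Let $\mathcal Z_k^n=\{z\in\{0,1\}^n:e^\top z\le k\}$ and $Z=\mathrm{Diag}(z)$. Up to an additive constant, Problem (1) is

$$
\min_{z\in\mathcal Z_k^n}f(z), \tag{2}
$$

where $f(z)$ is the optimal value of the subproblem

$$
\begin{aligned}
\min_{x\in\mathbb R^n}\quad&F_z(x):=\frac1{2\gamma}\|x\|^2+\frac12\|XZx-y\|^2+d^\top Zx\\
\text{s.t.}\quad&l\le AZx\le u,\quad e^\top Zx=1,\quad Zx\ge0,
\end{aligned} \tag{3}
$$

and $f(z)=+\infty$ if (3) is infeasible. Let $D(z)$ be the optimal value, possibly $+\infty$, of

$$
\begin{aligned}
\max_{\substack{\alpha\in\mathbb R^r,\ w\in\mathbb R^n,\\ \beta_l,\beta_u\in\mathbb R^m_+,\ \lambda\in\mathbb R}}\quad&
-\frac12\|\alpha\|^2-\frac\gamma2\sum_iz_iw_i^2+y^\top\alpha+\beta_l^\top l-\beta_u^\top u+\lambda\\
\text{s.t.}\quad&w\ge X^\top\alpha+A^\top(\beta_l-\beta_u)+\lambda e-d.
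\end{aligned} \tag{4}
$$

Theorem 1 of Bertsimas and Cory-Wright (2022) asserts that $f$ may be replaced by $D$ in Problem (2).

Our main contribution is a proof of this theorem which consists of one short induction, one algebraic identity and a first-derivative test. It needs only elementary calculus and the fact that a continuous function attains its maximum on a compact set. Our second contribution is a proof of their Theorem 2 by the same method, with no appeal to a minimax theorem or to linear or conic duality.

### 1.2. The Prerequisites of Existing Proofs

Table 1 lists the derivations we know of this reformulation, its cuts and its relaxation.

**Table 1.** Results imported by each derivation.

| Reference | Derives | Relies on |
|---|---|---|
| Bertsimas and Cory-Wright (2022, Theorem 1) | The reformulation | Strong duality under Abadie's constraint qualification |
| Bertsimas et al. (2021, Theorem 2.5) | A more general reformulation | Strong duality, as a hypothesis checked by citation |
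| Wei and Küçükyavuz (2023, Proposition 1) | The cuts | Subdifferential calculus, polyhedral normal cones |
| Wada et al. (2026, Section 3) | A dual of the relaxation | Convex strong duality, existence of multipliers |
| This paper | The reformulation, cuts and relaxation | Compactness, elementary calculus |

For fixed $z$, the theorem is an instance of quadratic programming duality, so a proof which quotes that result has quoted the difficulty. We therefore compare complete arguments. Written out, the usual route has six steps:

1. Problem (3) has a minimizer when it is feasible.
2. Finitely generated cones are closed.
3. Separation then gives Farkas' lemma.
4. Farkas' lemma gives multipliers at the minimizer.
5. A computation with the Lagrangian gives (4).
6. Farkas' lemma shows that (4) is unbounded when (3) is infeasible.

The first two references in Table 1 attribute step 6 to weak duality. The conclusion is correct, but weak duality gives only its converse.

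In our proof, a one-paragraph induction takes the place of step 2, and an identity takes the place of step 5. The other four steps give way to reading the signs of some partial derivatives.

### 1.3. Background and Literature Review

We draw on three lines of work.

**Boolean reformulations.** Ridge-based reformulations of sparse regression are due to Pilanci et al. (2015) and Bertsimas and Van Parys (2020), and are closely related to the perspective reformulation of Frangioni and Gentile (2006). For unconstrained least squares, the subproblem is solved by a linear system. The inequalities in (3) are what make the portfolio theorem harder.

**Working from the dual.** Quadratic programming duality goes back to Dorn (1960), who derived it from linear programming duality. Hildreth (1957) solved strictly convex quadratic programs through a dual with only sign constraints. Lawson and Hanson (1974) reduced least-distance problems to non-negative least squares. The dual method of Goldfarb and Idnani (1983) ends with either a solution or a proof of infeasibility; see Schmelzer and Stoll (2026) for a recent account. The argument closest to ours is that of Dax (1997), who reads Farkas' lemma off the optimality conditions of a non-negative least squares problem.

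**Attainment.** Frank and Wolfe (1956) proved that a quadratic which is bounded above on a non-empty polyhedron attains its maximum there. Blum and Oettli (1972) gave a direct analytic proof. Moving to the boundary of the polyhedron is a familiar route to this result; see Plutenko (2026) for a version over ordered fields.

**Connection to our approach.** We apply Dax's strategy directly to Problem (4), written in Hildreth's form. The effort which would ordinarily prove only Farkas' lemma then proves the whole theorem. The individual ingredients are classical, and our contribution is the shorter proof obtained by combining them.

### 1.4. Structure

- Section 2 rewrites Problem (4) with sign constraints only, and proves the attainment lemma.
- Section 3 proves the main theorem and derives the cuts.
- Section 4, which the main theorem does not need, treats the continuous relaxation.

**Notation.** The all-ones vector is $e$, the identity matrix is $I$, the Euclidean norm is $\|\cdot\|$, and $\|x\|_0$ counts the non-zero entries of $x$. Inequalities between vectors hold entrywise. Throughout, $\gamma>0$ and $k\in\{1,\dots,n\}$. The data $X\in\mathbb R^{r\times n}$, $y\in\mathbb R^r$, $d\in\mathbb R^n$, $A\in\mathbb R^{m\times n}$ and $l,u\in\mathbb R^m$ are arbitrary.

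## 2. Equivalence Between the Inner Problem and a Sign-Constrained Problem

We begin with a change of notation. Let $\pi\ge0$ be the slack in the constraint of (4), write $\lambda=\lambda_+-\lambda_-$ with $\lambda_\pm\ge0$, and set

$$
B=\begin{pmatrix}A\\-A\\e^\top\\-e^\top\\I\end{pmatrix},\qquad
b=\begin{pmatrix}l\\-u\\1\\-1\\0\end{pmatrix},\qquad
p=\begin{pmatrix}\beta_l\\\beta_u\\\lambda_+\\\lambda_-\\\pi\end{pmatrix}.
$$

The constraints of (3) now read $BZx\ge b$. Problem (4) becomes the maximization, over free $\alpha$ and $p\ge0$, of the quadratic

$$
q_z(\alpha,p):=y^\top\alpha+b^\top p-\frac12\|\alpha\|^2-\frac\gamma2w^\top Zw,
\qquad\text{where } w:=X^\top\alpha+B^\top p-d. \tag{5}
$$

We need a single existence statement, which we prove in full.

**Lemma 1 (Frank and Wolfe 1956).** *A polynomial $q$ of degree at most two which is bounded above on a non-empty polyhedron $\mathcal P$ attains its maximum on $\mathcal P$.*

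*Proof of Lemma 1.* After splitting free variables and adding slacks, we may assume that $\mathcal P=\mathcal L\cap\mathbb R^N_+$ for an affine subspace $\mathcal L$. We use induction on $N$, the case $N=0$ being trivial. Let $H$ be the Hessian of $q$. If $v^\top Hv<0$ for every $v\neq0$ parallel to $\mathcal L$, then the superlevel sets of $q$ in $\mathcal P$ are compact, and a maximizer exists. Otherwise, fix $v\ne0$ parallel to $\mathcal L$ with $v^\top Hv\ge0$. Since the orthant contains no line, the line in direction $v$ through any point of $\mathcal P$ meets $\mathcal P$ in a closed segment or half-line. There $q$ is convex and bounded above, so it is largest at an endpoint, and every endpoint has a zero coordinate. Hence $\sup_{\mathcal P}q$ is the largest of the suprema of $q$ over the non-empty sets $\{\xi\in\mathcal P:\xi_j=0\}$, $j=1,\dots,N$. Each of these is attained, by induction. $\square$

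## 3. The Saddle-Point Reformulation

We can now prove the main theorem, one support at a time.

**Theorem 1.** *For every $z\in\{0,1\}^n$ we have $f(z)=D(z)$. More precisely, exactly one of the following holds.*

*(a) Problem (3) is infeasible and Problem (4) is unbounded.*

*(b) Problems (3) and (4) attain the same finite optimal value, and any pair of optimal solutions satisfies $x^\star=\gamma Zw^\star$.*

*In particular, when Problem (2) is feasible, it has the same optimal value and the same minimizers as the saddle-point problem $\min_{z\in\mathcal Z_k^n}D(z)$.*

**Remark 1.** The proof uses no property of $B$ or $b$. It therefore covers minimum investment constraints $Zx\ge Zx_{\min}$: for fixed $z$, append $I$ to $B$ and $Zx_{\min}$ to $b$. This gives the extension in Bertsimas and Cory-Wright (2022, Section 3.3).

*Proof of Theorem 1.* For all $x$, $\alpha$ and $p$,

$$
F_z(x)-q_z(\alpha,p)=\frac1{2\gamma}\|x-\gamma Zw\|^2+\frac12\|y-XZx-\alpha\|^2+p^\top(BZx-b). \tag{6}
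$$

To check this, expand the squares and use $Z^2=Z$ and $X^\top\alpha+B^\top p-w=d$. When $x$ is feasible and $p\ge0$, the three terms on the right are non-negative, so $q_z(\alpha,p)\le F_z(x)$. Thus, if (4) is unbounded, no feasible $x$ exists and (a) holds.

Otherwise, Lemma 1 gives a maximizer $(\alpha,p)$ of $q_z$ subject to $p\ge0$. Define $x:=\gamma Zw$. Differentiating (5) gives

$$
\nabla_\alpha q_z=y-Xx-\alpha,\qquad \nabla_pq_z=b-Bx. \tag{7}
$$

We may move $\alpha$ freely, increase any $p_j$, and decrease any positive $p_j$. None of these moves increases $q_z$, so

$$
y-Xx-\alpha=0,\qquad Bx\ge b,\qquad p^\top(Bx-b)=0. \tag{8}
$$

Since $Zx=x$, the vector $x$ is feasible and all three terms on the right of (6) vanish. Hence $x$ is optimal and $f(z)=D(z)$. Any optimal pair now makes the left side of (6) zero, which forces $x^\star=\gamma Zw^\star$. Thus (b) holds. $\square$

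As a supremum of affine functions of $z$, $D$ is a convex extension of $f$ to $[0,1]^n$. The outer-approximation cuts follow at once.

**Corollary 1.** *If $w^\star$ is part of an optimal solution of (4) at $z\in\mathcal Z_k^n$, then*

$$
f(\hat z)\ge f(z)-\frac\gamma2\sum_i(\hat z_i-z_i)(w_i^\star)^2\qquad\text{for all }\hat z\in\mathcal Z_k^n.
$$

*Proof of Corollary 1.* The right side is the value of $q_{\hat z}$ at that solution, which is at most $D(\hat z)=f(\hat z)$. $\square$

## 4. The Second-Order Cone Relaxation

We now let $z$ range over $\mathrm{Conv}(\mathcal Z_k^n)$, and recover Theorem 2 of Bertsimas and Cory-Wright (2022).

**Theorem 2.** *If Problem (2) is feasible, then Problems (9), (10) and (11) below have optimal solutions and share one optimal value:*

$$
\min_{z\in\mathrm{Conv}(\mathcal Z_k^n)}D(z), \tag{9}
$$

$$
\begin{aligned}
\max_{\substack{\alpha,\,w,\,\lambda,\\ \beta_l,\,\beta_u,\,v,\,t\,\ge0}}\quad&-\frac12\|\alpha\|^2+y^\top\alpha+\beta_l^\top l-\beta_u^\top u+\lambda-e^\top v-kt\\
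\text{s.t.}\quad&w\ge X^\top\alpha+A^\top(\beta_l-\beta_u)+\lambda e-d,\qquad v_i+t\ge\frac\gamma2w_i^2\quad\forall i,
\end{aligned} \tag{10}
$$

$$
\begin{aligned}
\min_{\substack{z\in\mathrm{Conv}(\mathcal Z_k^n),\\ x,\,\theta\in\mathbb R^n_+}}\quad&\Phi(x,\theta):=\frac12\|Xx-y\|^2+\frac1{2\gamma}e^\top\theta+d^\top x\\
\text{s.t.}\quad&l\le Ax\le u,\qquad e^\top x=1,\qquad x_i^2\le z_i\theta_i\quad\forall i.
\end{aligned} \tag{11}
$$

**Remark 2.** The only further issue is that several supports may tie at the maximizer. We average them by the classical minimum-norm construction of a steepest direction for minimax problems (see Dem'yanov and Malozemov 1974).

*Proof of Theorem 2.* Write $\xi=(\alpha,p)$, always with $p\ge0$, and let $G(\xi)=\min_{z\in\mathcal Z_k^n}q_z(\xi)$. For fixed $w$, put $a_i=\gamma w_i^2/2$. In (10), $e^\top v+kt$ is at least the sum of the $k$ largest $a_i$. Equality holds when $t$ is the $k$th largest and $v_i=\max(a_i-t,0)$. Problem (10) therefore amounts to maximizing $G$.

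For $(z,x,\theta)$ feasible in (11), the expansion behind (6) gives

$$
\Phi(x,\theta)-q_z(\xi)=\frac1{2\gamma}\sum_i\left(\theta_i-2\gamma w_ix_i+\gamma^2z_iw_i^2\right)+\frac12\|y-Xx-\alpha\|^2+p^\top(Bx-b). \tag{12}
$$

Every term is non-negative, because $\theta_i+\gamma^2z_iw_i^2\ge2\gamma|w_i|\sqrt{z_i\theta_i}\ge2\gamma w_ix_i$. Since $q_z$ is affine in $z$, we also have $G\le q_z$ for every $z\in\mathrm{Conv}(\mathcal Z_k^n)$. Thus

$$
G(\xi)\le q_z(\xi)\le\Phi(x,\theta). \tag{13}
$$

Problem (11) is feasible because (2) is, so $G$ is bounded above. Fixing the signs of the $w_i$ and the order of the $|w_i|$ covers the domain by finitely many polyhedra, on each of which $G$ is a single quadratic. By Lemma 1, $G$ has a maximizer $\xi^\star=(\alpha^\star,p^\star)$, with associated vector $w^\star$.

Call $z\in\mathcal Z_k^n$ *active* if $q_z(\xi^\star)=G(\xi^\star)$, and let $\mathcal K$ be the convex hull of the active vectors. The gradient $g(z)=\nabla q_z(\xi^\star)$ is affine in $z$. Form $h(z)$ from $g(z)$ by taking the positive part of each entry which corresponds to a zero entry of $p^\star$. Let $z^\star$ minimize $\|h(z)\|^2$ over the compact set $\mathcal K$, and put $h^\star=h(z^\star)$. The derivative of $\max(s,0)^2$ is $2\max(s,0)$, so differentiating along the segment from $z^\star$ to any $z\in\mathcal K$ gives

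$$
h^{\star\top}g(z)\ge h^{\star\top}g(z^\star)=\|h^\star\|^2.
$$

Suppose that $h^\star\ne0$. A small step from $\xi^\star$ in direction $h^\star$ then keeps $p\ge0$, increases every active $q_z$, and leaves every inactive $q_z$ above $G(\xi^\star)$. This contradicts the maximality of $\xi^\star$, so $h^\star=0$.

Set $x_i^\star=\gamma z_i^\star w_i^\star$ and $\theta_i^\star=\gamma^2z_i^\star(w_i^\star)^2$. Formula (7) holds for fractional $z$ as well, so $h^\star=0$ says that $(x^\star,\alpha^\star,p^\star)$ satisfies (8). Hence $(z^\star,x^\star,\theta^\star)$ is feasible in (11), and the right side of (12) vanishes. Since $z^\star\in\mathcal K$,

$$
G(\xi^\star)=q_{z^\star}(\xi^\star)=\Phi(x^\star,\theta^\star).
$$

By (13), Problems (10) and (11) both attain this value as their optimum. So does (9), because $D(z^\star)\le\Phi(x^\star,\theta^\star)$ while $D(z)\ge q_z(\xi^\star)\ge G(\xi^\star)$ for every $z\in\mathrm{Conv}(\mathcal Z_k^n)$. $\square$
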